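# The contraction attainable by data-transformations of unichained Markov renewal programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schweitzer's data-transformation turns a unichained Markov Renewal Program with $N$ states into an equivalent Markov decision problem whose value-iteration operator contracts the span in $N$ steps. We ask how much more other transformations can achieve. We admit all those that keep the states and actions, divide each reward by a positive constant, and give an equivalent problem for all rewards. Every state is assumed to be recurrent under some policy.

We describe all these transformations and determine the least number of steps in which one of them contracts for all rewards. This number depends only on the chain structure. It can be one even when no state is recurrent under every policy, and for $N\ge3$ its largest value is exactly $N-2$.

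Next, suppose that all policies are irreducible, and that the choice of policy changes the frequency of each state by at most a factor $\kappa$. For every $0<\rho<1/\kappa$, some transformation then gives a one-step contraction with Lipschitz constant at most $1-\rho$, and in fact a discounted problem with discount factor $1-\rho$. This bound involves neither $N$ nor any mixing or hitting time, and $1/\kappa$ cannot in general be improved.

KEY WORDS & PHRASES: *data-transformations, value-iteration operator, span contraction, chain structure, reduction to discounted problems, distribution mismatch.*

## 1. INTRODUCTION AND SUMMARY

We study undiscounted Markov Renewal Programs (MRPs) with state space $\Omega=\{1,\dots,N\}$, $N\ge2$. The finite action sets $A_i$ are taken to be disjoint, $A$ is their union, and $i(a)$ is the state to which action $a$ belongs. Action $a$ has expected reward $q_a$, expected holding time $T_a>0$ and transition probabilities $P_{aj}$. We put $\delta_{aj}=1$ if $i(a)=j$, and $\delta_{aj}=0$ otherwise.

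A Markov decision problem (MDP) has all $T_a=1$. Its *value-iteration operator* is

$$Qx_i=\max_{a\in A_i}\Big\{q_a+\sum_jP_{aj}x_j\Big\},\qquad i\in\Omega. \tag{1.1}$$

Let $\|x\|_d=\max_i x_i-\min_i x_i$. We call $Q$ a *$J$-step contraction with factor* $\rho>0$ if

$$\|Q^Jx-Q^Jy\|_d\le(1-\rho)\|x-y\|_d\qquad\text{for all }x,y\in\mathbb R^N. \tag{1.2}$$

Following FEDERGRUEN, SCHWEITZER & TIJMS [7], two problems on the same states and actions are *equivalent* if their maximal gain rate vectors agree and their sets of maximal gain policies agree. SCHWEITZER [15] showed that, for small $\tau>0$, an MRP is equivalent to the MDP

$$\hat P_{aj}=\delta_{aj}+\tau(P_{aj}-\delta_{aj})/T_a,\qquad \hat q_a=q_a/T_a. \tag{1.3}$$

We assume throughout:

**(H)** every pure policy is unichained;

**(R)** every state is recurrent under some policy.

Given (H), condition (R) can be met by deleting states, which affects no gain rate (cf. section 2).

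In [7] it is proved that, under (H) and for small $\tau$, the operator of (1.3) is an $N$-step contraction. This leads to bounds on the relative values and to a test for nonoptimal actions. Both lose their force when the number of steps is large or the factor is small. However, (1.3) need not be the only MDP equivalent to the given program. It is therefore natural to ask how much of the slow contraction belongs to the program, and how much to the formula (1.3).

By a *data-transformation* we mean a transition law $\hat P$ on the same states and actions, together with numbers $t_a>0$, such that

$$\text{for every }q,\text{ the MDP with law }\hat P\text{ and rewards }\hat q_a=q_a/t_a\text{ is equivalent to the MRP.} \tag{1.4}$$

The operator of this MDP is denoted by $\hat Q$. The following example shows how much can be gained.

**EXAMPLE 1.** Take a walk on $\{1,\dots,N\}$ with $T_a=1$. In each state the controller sets the probability of a step up to $\frac12$ or to $\frac12(1+\frac1N)$. Otherwise the walk steps down, and a step out of range is replaced by staying put.

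Under (1.3) there are rewards for which no contraction occurs in fewer than $(N-1)/2$ steps. Moreover, under the symmetric policy every state has mean hitting time at least $(N-1)^2/4$ from one of the two ends. Nevertheless, for every $N$ some data-transformation gives a *one*-step contraction with factor $e^{-4}$ (cf. remark 3).

Our results are as follows.

1. We describe all data-transformations (theorem 2), and find one that has every transition occurring in any of them (theorem 4).
2. We determine the least number $J^*$ of steps in which a data-transformation can contract for all rewards. Its maximum over $N$-state programs is $\max(1,N-2)$ (theorem 5).
3. Suppose all policies are irreducible, and the frequency of each state varies between policies by at most a factor $\kappa$. Then every factor $\rho<1/\kappa$ is attainable in one step, and this bound is sharp (theorem 6). A converse is given in corollary 7.

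The closest earlier work reduces undiscounted problems to discounted ones. ROSS [14] and GUBENKO & ŠTATLAND [9] do so when the rows of $P$ have a common minorant. AKIAN & GAUBERT [2] require a state whose mean hitting times are at most $K$ under all policies. Using a scaling of the Hoffman–Veinott type [16], they obtain the discount factor $1-1/K$ (cf. also FEINBERG & HUANG [8]). Under the same hypothesis, CHEN et al. [5] obtain a one-step contraction for (1.3) by changing the seminorm.

All of these results need a state that is recurrent under every policy, and their constants deteriorate with its hitting times. Theorem 5 needs no such state, and theorem 6 involves no hitting times. The bound of theorem 6 can be better than $1/K$ by an arbitrary factor, as in example 1, although it does not dominate $1/K$ in general.

For discounted problems, PORTEUS [13] studies transformations that reduce the norm or the spectral radius, and BATRA [4] asks which transition laws share their optimal actions for all rewards. Producing a sign pattern by a linear change of variables is familiar from MANGASARIAN [10]. Ratios like $\kappa$ appear as distribution mismatch coefficients in convergence bounds for policy gradient methods (cf. [1], [3]).

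Section 2 contains the preliminaries. Results 1 and 2 are proved in section 3, and result 3 in section 4.

## 2. NOTATIONS AND PRELIMINARIES

Policies are stationary and possibly randomized. $S_P$ is the set of pure policies, and $f(i)$ is the action of $f\in S_P$ in state $i$. Two disjoint closed sets of a randomized policy are also closed under some pure policy. Hence, by (H), every policy $f$ has a single subchain (recurrent class) $R(f)$.

Let $f^\circ$ use every action with positive probability. Then $R(f^\circ)$ is closed under all actions, so it contains every $R(f)$. The states outside it therefore affect no gain rate, and (R) says that $P(f^\circ)$ is irreducible.

Let $D$ be the $|A|\times N$ matrix with entries $P_{aj}-\delta_{aj}$ and rows $D_a$. By (H), $Dx=0$ only for constant $x$, so $D$ has rank $N-1$. Put

$$X=\{\mu\in\mathbb R^A\mid \mu\ge0,\ \mu D=0,\ \mu T=1\}. \tag{2.1}$$

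Let $\mu(f)_a$ be the long run number of times per unit time that policy $f$ uses action $a$. The gain rate of $f$ is $\mu(f)q$. We recall that, under (H), $X$ contains every $\mu(f)$ and is the convex hull of those with $f\in S_P$ (cf. DERMAN [6]; the holding times only alter the normalization).

Since $\mu(f^\circ)>0$, every action $a$ has $\mu(f)_a>0$ for some $f\in S_P$. Farkas' lemma gives, for $y\in\mathbb R^A$:

$$\text{if }\mu(f)y\ge0\text{ for all }f\in S_P,\text{ then }y+Dx\ge0\text{ for some }x\in\mathbb R^N. \tag{2.2}$$

We need two facts about an arbitrary MDP. The first is th. 5 of [7], with the constant given in its proof. $Q$ is a $J$-step contraction with factor $\alpha>0$ if

$$\sum_j\min\big\{[P(f_1)\cdots P(f_J)]_{ij},\,[P(h_1)\cdots P(h_J)]_{i'j}\big\}\ge\alpha \tag{2.3}$$

for all $i\ne i'$ and all pure policies $f_n,h_n$.

The second is immediate from (1.1). If $q_a=0$ on the actions of some $f\in S_P$, and $q_a=-1$ elsewhere, then

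$$Q^Jx=P(f)^Jx\qquad\text{for all }x\in[0,1]^N,\ J\ge1. \tag{2.4}$$

Both of our constructions build the columns of $\hat P$ separately. The following lemma makes the rows sum to one.

**LEMMA 1.** *Let $z^1,\dots,z^N\in\mathbb R^N$. Suppose that for $j\ne i(a)$ we have $D_az^j\ge0$, with strict inequality if $P_{aj}>0$. Then there are $\theta_1,\dots,\theta_N>0$ such that $\sum_j\theta_jz^j$ is a constant vector.*

PROOF. Let $B$ be the matrix with columns $(P(f^\circ)-I)z^j$. Its off-diagonal entries are nonnegative, and positive wherever those of $P(f^\circ)$ are. So $B+sI$ is nonnegative and irreducible for large $s$.

The stationary distribution $\pi>0$ of $P(f^\circ)$ satisfies $\pi B=0$. Hence $s$ is the Perron root of $B+sI$, and $B\theta=0$ for some $\theta>0$. Thus $\sum_j\theta_jz^j$ is fixed by $P(f^\circ)$, and is therefore constant. □

## 3. THE CLASS OF ALL DATA-TRANSFORMATIONS, AND THE LEAST NUMBER OF STEPS NEEDED FOR CONTRACTION

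We first show that a data-transformation consists of a shift of the holding times and a linear change of the relative values.

**THEOREM 2.** (Characterization of data-transformations.) *A transition law $\hat P$ and a vector $t>0$ form a data-transformation if and only if $\hat P$ satisfies (H) and there are $w,m^1,\dots,m^N\in\mathbb R^N$ with*

$$t=T+Dw,\qquad \hat P_{aj}=\delta_{aj}+D_am^j/t_a\quad(a\in A,\ j\in\Omega). \tag{3.1}$$

*In that case each pure policy $f$ has the action frequencies $t_a\mu(f)_a$ in the MDP, and so keeps its subchain and its gain rate.*

PROOF. Let $\hat D_{aj}=t_a(\hat P_{aj}-\delta_{aj})$ and

$$\hat X=\{\mu\ge0\mid\mu\hat D=0,\ \mu t=1\}.$$

The vectors $(t_a\mu_a)$, $\mu\in\hat X$, are the stationary state-action distributions of the MDP. So $\max_{\mu\in\hat X}\mu q$ is the largest component of its maximal gain rate vector.

*Necessity.* By (1.4), every linear function has the same maximum on the polytopes $X$ and $\hat X$. Hence $X=\hat X$.

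For $\mu\in X$, the equation $\mu D=0$ shows that the states used by $\mu$ form a set that is closed, for $P$, under the actions used by $\mu$. Two subchains of $\hat P(f)$, $f\in S_P$, would therefore be disjoint closed sets for $P(f)$. Thus $\hat P$ satisfies (H).

Since $X=\hat X$ contains a strictly positive vector, it spans the left null space of $D$ as well as that of $\hat D$. So the two matrices have the same column space, which yields the $m^j$. Finally, $t-T$ is orthogonal to $X$ and hence lies in this column space, which yields $w$.

*Sufficiency.* By (3.1), the left null space of $D$ is contained in that of $\hat D$. Both matrices have rank $N-1$, so these spaces coincide. On them $\mu t=\mu T$. Hence $X=\hat X$. The maximal gain rate vectors are both constant, and therefore agree.

To compare the maximal gain policies, we show that under (H):

$$f\text{ is maximal gain}\iff\text{every }\mu\in X\text{ that uses only actions of }f\text{ maximizes }\mu q. \tag{3.2}$$

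For "$\Leftarrow$" take $\mu=\mu(f)$. For "$\Rightarrow$", write such a $\mu$ as a convex combination of vectors $\mu(h)$, $h\in S_P$. After changing each $h$ outside $R(h)$, we may assume that it uses only actions of $f$. Then $R(f)$ is closed under $h$, so $R(h)\subseteq R(f)$. Thus $\mu$ vanishes wherever $\mu(f)$ does. It follows that $\mu(f)=\varepsilon\mu+(1-\varepsilon)\mu'$ for some $0<\varepsilon<1$ and $\mu'\in X$, so $\mu$ is a maximizer too.

Criterion (3.2) applies to both problems and depends only on $X=\hat X$. This proves equivalence. The last assertion holds because, for pure $f$, $\mu(f)$ is the only point of $X$ that uses only actions of $f$. □

**REMARK 1.** For a scalar $g$ and $\hat v\in\mathbb R^N$, put $v=\sum_j\hat v_jm^j-gw$. Then (3.1) gives

$$t_a\Big(\hat q_a-g+\sum_j\hat P_{aj}\hat v_j-\hat v_{i(a)}\Big)=q_a-gT_a+D_av.$$

So a solution $(g,\hat v)$ of the optimality equation of the MDP gives a solution $(g,v)$ for the MRP, with the same maximizing actions. An action eliminated in the MDP is thereby eliminated in the MRP.

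Formula (1.3) is the case $w=0$, $m^j=\tau e_j$, where $e_j$ is the $j$-th unit vector. For some programs there is essentially no other choice.

**COROLLARY 3.** *Suppose that for each $j$ some policy has $\Omega\setminus\{j\}$ as its subchain. Then every data-transformation is of the form (1.3), with $T$ replaced by some $t=T+Dw$.*

PROOF. Let $R(f)=\Omega\setminus\{j\}$. By (3.1), $D_am^j\ge0$ for $i(a)\neq j$. So $P(f)m^j\ge m^j$ on $R(f)$, and by the maximum principle $m^j$ is constant there. Hence $m^j=\tau_je_j$ up to a constant vector. The rows of $\hat P$ sum to one, so $D\sum_jm^j=0$, and all $\tau_j$ are equal. □

In general, the freedom in (3.1) is governed by the following sets. Define the *core* of action $a$ as

$$\Gamma(a)=\bigcap\{R(f)\mid f\in S_P,\ \mu(f)_a>0\}. \tag{3.3}$$

It consists of the states that must recur whenever $a$ does. In particular, it contains $i(a)$ and every $j$ with $P_{aj}>0$. Let $\sigma$ be the smallest positive time fraction $T_a\mu(f)_a$, over $f\in S_P$ and $a\in A$.

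**THEOREM 4.** (The largest transition pattern.)

(a) *Every data-transformation has $\hat P_{aj}=0$ for $j\notin\Gamma(a)$.*

(b) *There is a data-transformation with $t=T$ and $\hat P_{aj}\ge\sigma^N$ for all $a$ and all $j\in\Gamma(a)$.*

PROOF. (a) Let $f\in S_P$ have $\mu(f)_a>0$. By theorem 2, $R(f)$ is closed under $\hat P(f)$, so it contains every $j$ with $\hat P_{aj}>0$.

(b) Let $\gamma_{aj}=1$ if $j\in\Gamma(a)$, and $\gamma_{aj}=0$ otherwise. Fix $j$, put $y_a=T_a(\delta_{aj}-\sigma\gamma_{aj})$, and let $f\in S_P$. If $j\in R(f)$, then $\mu(f)y\ge\sigma-\sigma\,\mu(f)T=0$. If $j\notin R(f)$, then $y_a=0$ whenever $\mu(f)_a>0$. So (2.2) provides $x^j$ with

$$G_{aj}:=\delta_{aj}+D_ax^j/T_a\ \ge\ \sigma\gamma_{aj},\qquad a\in A.$$

Lemma 1 applies to $x^1,\dots,x^N$. Scale the resulting $\theta$ so that $\max_j\theta_j=1$, and take $w=0$, $m^j=\theta_jx^j$ in (3.1). The rows of $\hat P$ then sum to one, and

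$$\hat P_{aj}=(1-\theta_j)\delta_{aj}+\theta_jG_{aj}\ \ge\ \sigma\theta_j\gamma_{aj}. \tag{3.4}$$

Thus $\hat P$ is a transition law. It has all the transitions of $P$, so it satisfies (H), and theorem 2 applies.

Summing the equality in (3.4) over $j$ gives $\theta_{i(a)}=\sum_j\theta_jG_{aj}$. Hence $\theta_{i(a)}\ge\sigma\theta_j$ whenever $P_{aj}>0$. Every state leads, in at most $N-1$ transitions, to a state with $\theta_j=1$. So all $\theta_i\ge\sigma^{N-1}$, and (3.4) gives the bound. □

For $f\in S_P$, define increasing sets by

$$\Gamma_f^0(i)=\{i\},\qquad \Gamma_f^{n+1}(i)=\bigcup_{j\in\Gamma_f^n(i)}\Gamma(f(j)),$$

and let

$$J^*=\min\{J\ge1\mid\Gamma_f^J(i)\cap\Gamma_f^J(i')\ne\emptyset\ \text{ for all }f\in S_P;\ i,i'\in\Omega\}. \tag{3.5}$$

Note that $J^*=1$ if and only if every two cores intersect.

**THEOREM 5.** (The least number of steps.)

(a) *$J^*\le\max(1,N-2)$, and for every $N$ there is a program with equality.*

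(b) *Under the transformation of theorem 4(b), $\hat Q$ is a $J^*$-step contraction with factor $\sigma^{NJ^*}$, for every $q$.*

(c) *For every data-transformation and every $J<J^*$, there is a $q$ for which $\hat Q$ is not a $J$-step contraction.*

PROOF. (a) We refine the counting argument of [7], th. 4. Let $J=\max(1,N-2)$, and assume that $\Gamma_f^J(i)$ and $\Gamma_f^J(i')$ are disjoint.

The subchains of any two pure policies intersect, since otherwise the policies could be combined into one violating (H). If $\Gamma(f(i))=\{i\}$, then $R(f)=\{i\}$, so $i$ lies in every subchain and hence in $\Gamma(f(i'))$. This is excluded, and likewise for $i'$. Thus $\Gamma_f^1(i)\cup\Gamma_f^1(i')$ has at least four states.

For $n<J$, the union $\Gamma_f^n(i)\cup\Gamma_f^n(i')$ grows when $n$ is increased by one. Otherwise its two parts would be disjoint closed sets for $P(f)$. At $n=J$ it therefore has at least $J+3>N$ states, a contradiction.

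Equality is trivial for $N\le3$. For $N\ge4$ it holds in example 2 below.

(b) Let $J=J^*$. Fix $i\neq i'$ and pure policies $f_n,h_n$ $(1\le n\le J)$. Let $S(n)$ be the support of row $i$ of $\hat P(f_1)\cdots\hat P(f_n)$, with $S(0)=\{i\}$. Define $W(n)$ in the same way from $i'$ and the $h_n$. By theorem 4,

$$S(n+1)=\bigcup_{j\in S(n)}\Gamma(f_{n+1}(j))\supseteq S(n),$$

and similarly for $W$.

Assume that $S(J)\cap W(J)=\emptyset$. For $j\in S(J-1)$ put $f(j)=f_{n+1}(j)$, where $n$ is the first index with $j\in S(n)$. Define $f$ on $W(J-1)$ from the $h_n$ in the same way, and arbitrarily elsewhere. Then $\Gamma(f(j))\subseteq S(n+1)$ whenever $j\in S(n)$ and $n<J$. By induction $\Gamma_f^J(i)\subseteq S(J)$, and likewise $\Gamma_f^J(i')\subseteq W(J)$. This contradicts (3.5).

So the two rows are positive in a common column. Each of their positive entries is at least $\sigma^{NJ}$, and (2.3) applies.

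(c) Choose $f,i,i'$ with $\Gamma_f^J(i)\cap\Gamma_f^J(i')=\emptyset$. By theorem 4(a), rows $i$ and $i'$ of $\hat P(f)^J$ are supported in these two sets. Choose $\hat q$ as in (2.4), and let $x$ be the indicator vector of $\Gamma_f^J(i)$. Then $\|\hat Q^Jx-\hat Q^J0\|_d=1=\|x\|_d$. □

The next two examples are deterministic, with $T_a=1$. Actions are arcs of a digraph, and (H) means that it has no two disjoint cycles. Such digraphs were classified by McCUAIG [11].

**EXAMPLE 2.** Let $N\ge4$. From state $i$ one may move to position $i+1$ or $i+2$. Positions $1,\dots,N$ are the states. Of the end positions $N+1$ and $N+2$, the odd one stands for state 2 and the even one for state 1. In addition there is the move $2\to1$.

Every cycle contains state 1 or state 2. Two disjoint cycles would therefore give disjoint increasing sequences of positions, one from 1 to the even end and one from 2 to the odd end. Each sequence meets every pair $\{p,p+1\}$, $1\le p\le N+1$. So they alternate, and the first contains only odd positions, a contradiction. Thus (H) holds. The cycle $1\to2\to\dots\to N\to1$ gives (R).

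The digraph remains strongly connected when any one state $j$ is deleted:

- for $j<N$, the cycle just mentioned can skip $j$;
- for $j=N$, use the path $1\to\dots\to N-1$, the move from $N-1$ to position $N+1$, and the move $2\to1$.

By corollary 3 and theorem 4(b), the core of each arc consists of its two endpoints. Let $f$ use $1\to2$, $2\to1$, and $i\to i+1$ for $i\ge3$. Then $\Gamma_f^{N-3}(1)=\{1,2\}$ and $\Gamma_f^{N-3}(3)=\{3,\dots,N\}$. Hence $J^*=N-2$.

**EXAMPLE 3.** Take three states, called hubs, and join each ordered pair of distinct hubs by its own directed path of $L$ arcs. Every cycle contains at least two hubs, so (H) holds, and so does (R). No state lies on every cycle.

Under (1.3), at least $L$ steps are needed for suitable rewards, as one sees by applying (2.4) to the rows of two hubs. But each core contains two of the three hubs, so $J^*=1$.

**REMARK 2.** We have $j\notin\Gamma(a)$ if and only if some $\mu\in X$ has $\mu_a>0$ and vanishes on $A_j$. So for rational data the cores can be found, and the condition $J^*=1$ tested, in polynomial time.

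By theorem 4, a strictly positive column of $\hat P$ can be obtained exactly when *all* cores share a state, i.e. when some state is recurrent under every policy. This is the hypothesis of [2] and [8]. One-step contraction only requires the cores to intersect *pairwise*, and example 3 shows that this is strictly weaker.

## 4. ON TRANSFORMING IRREDUCIBLE MARKOV RENEWAL PROGRAMS INTO DISCOUNTED PROBLEMS

In this section every pure policy is assumed to be irreducible. Then $J^*=1$, and we turn to the size of the contraction factor.

For weights $c_a>0$, define

$$\varphi_j(f)=\sum_{a\in A_j}c_a\mu(f)_a,\qquad \kappa(c)=\max_{j\in\Omega}\ \max_{f,h\in S_P}\frac{\varphi_j(f)}{\varphi_j(h)}. \tag{4.1}$$

For $c=1$, $\varphi_j(f)$ is the number of decisions per unit time taken in state $j$. For $c=T$ it is the fraction of time spent there. Thus $\kappa(c)$ measures the influence of the controller on the long run frequencies, regardless of how slowly these frequencies are approached.

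**THEOREM 6.** (The attainable contraction factor.) *Let every pure policy be irreducible.*

(a) *For all weights $c>0$ and every $0<\rho<1/\kappa(c)$, there are a data-transformation and a probability vector $\theta>0$ with*

$$\hat P_{aj}\ge\rho\,\theta_j\qquad(a\in A,\ j\in\Omega). \tag{4.2}$$

*For every $q$, the operator $\hat Q$ then agrees, up to constant vectors, with that of a discounted MDP with discount factor $1-\rho$. In particular, it is a one-step contraction with factor $\rho$.*

(b) *For every $\kappa\ge1$ there is a two-state MRP with $\kappa(1)=\kappa$ and the following property. For each data-transformation there is a $q$ such that, for all $J\geq1$, the Lipschitz constant of $\hat Q^J$ with respect to $\|\cdot\|_d$ is at least $(1-1/\kappa)^J$.*

PROOF. (a) Write $\kappa=\kappa(c)$. Multiplying $c$ by a constant on each $A_j$ leaves $\kappa$ unchanged, so we may assume that $1/\kappa\le\varphi_j(f)\le1$ for all $j$ and all $f\in S_P$. Applying (2.2) to each of these two bounds gives vectors $x^j,y^j$ with

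$$c_a\delta_{aj}+D_ax^j\ge T_a/\kappa,\qquad c_a\delta_{aj}+D_ay^j\le T_a\qquad(a\in A). \tag{4.3}$$

Consequently

$$D_a(x^j-\rho y^j)\ge(1/\kappa-\rho)T_a-(1-\rho)c_a\delta_{aj}, \tag{4.4}$$

and the right hand side is positive for $j\ne i(a)$. By lemma 1 there is a probability vector $\theta>0$ for which $\sum_j\theta_j(x^j-\rho y^j)$ is constant. Define $t$ and $\hat P$ by (3.1), with

$$w=-\sum_j\theta_jy^j,\qquad m^j=\theta_j(x^j+\rho w). \tag{4.5}$$

The second inequality in (4.3) gives

$$t_a=\sum_j\theta_j(T_a-D_ay^j)\ge\theta_{i(a)}c_a>0. \tag{4.6}$$

Since $\sum_jm^j=\sum_j\theta_j(x^j-\rho y^j)$ is constant, the rows of $\hat P$ sum to one. Using (4.6), and then the first inequality in (4.3), we obtain

$$
\begin{aligned}
t_a\hat P_{aj}=t_a\delta_{aj}+D_am^j
&\ge\theta_j\,(c_a\delta_{aj}+D_ax^j+\rho D_aw)\\
&\ge\theta_j\,(T_a/\kappa+\rho D_aw)\ \ge\ \rho\,\theta_j\,t_a .
\end{aligned}
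$$

This is (4.2). So $\hat P$ is a strictly positive transition law, and by theorem 2 it gives a data-transformation.

The last step is the reduction of [14] and [9]. Write $\hat P_{aj}=\rho\theta_j+(1-\rho)\bar P_{aj}$, where $\bar P$ is a transition law. Then

$$\hat Qx_i=\rho\sum_j\theta_jx_j+\max_{a\in A_i}\Big\{\hat q_a+(1-\rho)\sum_j\bar P_{aj}x_j\Big\},$$

and the first term does not depend on $i$. The contraction property follows from (4.2) and (2.3).

(b) Put $r=2\kappa-1$, and give each of the two states two actions:

- a *fast* one, with holding time 1, which switches state with probability 1;
- a *slow* one, with holding time $r/\kappa$, which switches state with probability $1/\kappa$.

A sojourn in a state has mean duration $s=1$ or $s=r$, and contains on average $1$ or $\kappa$ decisions, respectively. For $c=1$, the values of $\varphi_j$ under the four pure policies are therefore

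$$\frac12,\qquad\frac1{1+r}=\frac1{2\kappa},\qquad\frac{\kappa}{1+r}=\frac12,\qquad\frac{\kappa}{2r}.$$

As $\kappa\le r\le\kappa^2$, we have $\kappa(1)=\kappa$.

Take any data-transformation, and in (3.1) put $u=w_2-w_1$ and $b=(m^2)_2-(m^2)_1$. An action with mean sojourn $s$ then has switching probability $b/(s+u)$ in state 1, and $b/(s-u)$ in state 2. Here $|u|<1$ because $t>0$, and $b>0$ because of (H).

The policy that uses sojourn $s$ in both states has second eigenvalue $1-\eta_s$, where

$$\eta_s=\frac{2bs}{s^2-u^2}.$$

Since $r^2-u^2\ge r^2(1-u^2)$, we have $\eta_1\ge r\eta_r$. So either $\eta_r\le1/\kappa$, or $\eta_1>r/\kappa=2-1/\kappa$. In both cases one of these two policies, say $f$, has $|1-\eta_s|\ge1-1/\kappa$. With two states, $\|\hat P(f)^Jx\|_d=|1-\eta_s|^J\|x\|_d$ for all $x$, and the assertion follows from (2.4). □

Theorem 6 has a converse: the programs with moderate $\kappa$ are those that can be transformed into an MDP with no small transition probabilities. To state this precisely, let $\kappa^*=\inf_c\kappa(c)$, and let $\varepsilon^*$ be the supremum of $\min_{a,j}\hat P_{aj}$ over all data-transformations.

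**COROLLARY 7.** *If every pure policy is irreducible, then*

$$\frac1{4N(\kappa^*)^2}\le\varepsilon^*\le\frac1{\kappa^*}.$$

PROOF. Suppose that all $\hat P_{aj}\ge\varepsilon>0$, and take $c=t$. By theorem 2, $\varphi_j(f)$ is the stationary probability of $j$ under $\hat P(f)$, which lies in $[\varepsilon,1]$. Hence $\kappa^*\le1/\varepsilon$.

For the lower bound, fix $c$, normalize it as in the proof of theorem 6, and take $y^j$ as in (4.3). The holding times

$$T'=T-\frac1N\sum_jDy^j$$

satisfy $T'_a\ge c_a/N$. Replacing $T$ by $T'$ changes neither $X$ nor, by theorem 2, the class of data-transformations.

Now carry out the proof of theorem 6(a) for $T'$, with $\rho=1/(2\kappa)$. Multiplying (4.4) by $\theta_j$ and summing over $j$ gives

$$(1-\rho)\,c_a\theta_{i(a)}\ge T'_a/(2\kappa).$$

So all $\theta_i\ge1/(2N\kappa)$, and (4.2) yields $\hat P_{aj}\ge1/(4N\kappa^2)$. Finally let $\kappa(c)$ tend to $\kappa^*$. □

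**REMARK 3.** In example 1, the stationary distribution $\pi$ of any policy satisfies

$$1\le\pi_{i+1}/\pi_i\le1+2/(N-1).$$

Hence $1\le\pi_j/\pi_1<e^2$ and $e^{-2}<N\pi_1\le1$. So $\kappa(T)<e^4$, and theorem 6 gives the factor claimed there.

As a second instance, suppose that $P_{aj}/T_a\le\Lambda P_{a'j}/T_{a'}$ for all $a,a'\in A_i$ and $j\ne i$. By the Markov chain tree formula, each time fraction is a quotient of two sums of products of $N-1$ such rates. Hence $\kappa(T)\le\Lambda^{2(N-1)}$ (cf. O'CINNEIDE [12]). For fixed $N$ and $\Lambda$, the attainable factor thus stays bounded away from zero, however close the program is to being decomposable.

**REMARK 4.** The transformation of theorem 6 requires $2N$ linear programs and one linear system, and it destroys sparsity. It is therefore not a faster way to solve a single MRP. However, it serves for all rewards at once.

It also applies to zero-sum games in which each state is controlled by one of two players, provided that every pair $f$ of pure stationary strategies is irreducible. The stationary distribution of $\hat P(f)$ is $\rho\theta(I-(1-\rho)\bar P(f))^{-1}$. So the gain rate of $f$ is $\rho\,\theta V(f)$, where $V(f)$ is its discounted return vector. An optimal pair for the discounted game is thus a saddle point for the gain rate among pure stationary strategies. It is then optimal, because a best reply to a stationary strategy can be taken pure and stationary.

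By th. 5 of [2], policy iteration for a game with discount factor $1-\rho$ needs $O(|A|\rho^{-1}\log\rho^{-1})$ outer iterations. After the transformation, $O(|A|\,\kappa\log2\kappa)$ outer iterations therefore suffice, whatever the hitting times.

Finally, theorem 5 is exact for each individual program, whereas the bound of theorem 6 is sharp over the class of programs with a given $\kappa$. We have not determined the best factor in (1.2) for an individual program.
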